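\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\relu}{ReLU}
\newcommand\mcT{\mathcal{T}}
\newcommand\mcS{\mathcal{S}}
\newcommand\RR{\mathbb{R}}
\newcommand\MPA{\mathrm{MPA}}
\newcommand\LMA{\mathrm{LMA}}
\newcommand\DMA{\mathrm{DMA}}
\newcommand\Vs{V_{\mathrm{sm}}}
\newcommand\Vo{V_{\mathrm{ovr}}}

\begin{document}
\title{Exact Guarantees for Linear Transfer Heads Using Label Matching Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The majority predictor accuracy bounds the accuracy of a transferred model using only the table of source and target labels, provided that the new head is expressive enough. We ask what the table guarantees when the head is linear. For a softmax source and a binary target, the answer is exactly the larger of the majority class frequency and the weight of the best one-to-one matching of labels. With more target labels, this formula is always within a factor of two, and it is exact if each target label draws half of its mass from a source class of its own. For one-vs-rest sources, we find the exact guarantee for every table. We also show that one hidden layer of any fixed width can remain near chance when the majority predictor is perfect.
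\end{abstract}

\section{Introduction}

A common way to reuse a deep classifier is to freeze its features and fit a new linear head. Nguyen, Ho, Dinh, Hassner, and Nguyen~\cite{mpa} bound the risk of a retrained head using the \emph{Majority Predictor Accuracy} (MPA), the accuracy of the best map from source labels to target labels. Their Assumption~1 requires some target head to do as well as this map composed with the source classifier. However, the map usually merges source classes, while the decision regions of a linear head are convex. This leads to our question: \emph{how much accuracy does the label table guarantee to a linear head when this assumption is removed?}

Two heads are always available. One predicts a constant. The other copies one row of the source head for each target label, following a matching between the two label sets. We call the better of the accuracies that they certify the \emph{Label Matching Accuracy} (LMA). Our main result is that, for a binary target, optimizing over all linear heads guarantees nothing more. For instance, features that classify CIFAR-10 perfectly guarantee exactly $60\%$ on animals versus vehicles, although the MPA is $100\%$.

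Our contributions are: (1) the exact guarantee for softmax sources, for all binary targets and a broad family of multiclass targets; (2) the exact guarantee for one-vs-rest sources and all targets, which also determines the softmax guarantee within a factor of two; (3) a proof that two hidden layers are necessary and sufficient to restore the MPA at a width independent of the data; and (4) generalization bounds that need no expressiveness assumption.

\textbf{Related Work.} The guarantees for the label-based scores NCE~\cite{nce} and LEEP~\cite{leep} also assume that the head class contains a suitable label-mapping classifier. One-to-one label maps are standard in model reprogramming~\cite{elsayed}, and their loss against more general maps is studied in~\cite{cai,ye}. In that work the restriction is imposed on the learner. Here it emerges as the worst case of an unrestricted linear head.

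The closest result is due to Daniely, Sabato, and Shalev-Shwartz~\cite{daniely}. They show that if $m$ classes of similar mass in $\RR^r$ are split at random into two halves, then halfspaces have accuracy $1/2+O(\sqrt{r/m})$. This requires many light classes. Our formulas are exact, and they cover any number of source classes, unequal masses, and noisy relations between the labels. Liu and Yang~\cite{liu} show that one ReLU hidden layer cannot perfectly separate a parity labeling of eight shifted orthants, whereas two layers can. Theorem~\ref{thm:hidden} also uses orthants, and strengthens imperfect separation to accuracy near chance.

\section{Linear Transfer: Formal Setting}

As in~\cite{mpa}, a source dataset $\mcS$ and a target dataset $\mcT$ attach labels $s_i\in[m_S]$ and $t_i\in[m_T]$ to common inputs $x_1,\dots,x_n$, where $m_S,m_T\ge2$. Different inputs are treated in Section~\ref{sec:diff}. The source model consists of features $z=w^*(x)\in\RR^r$ and affine scores $g_1(z),\dots,g_{m_S}(z)$. We consider two types of source head:
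\begin{itemize}
\item a \emph{softmax} head is correct on $(z,s)$ if $g_s(z)>g_{s'}(z)$ for all $s'\ne s$;
\item a \emph{one-vs-rest} head is correct on $(z,s)$ if $g_s(z)>0>g_{s'}(z)$ for all $s'\ne s$.
\end{itemize}
The source risk $\widehat R_{\mcS}$ is the fraction of examples on which the source head is not correct.

A target head $k:\RR^r\to\RR^{m_T}$ predicts the smallest index with maximal score. It is \emph{linear} if all its scores are affine, in which case its prediction regions are convex. On a finite set, a small change of the biases removes all ties and keeps the predictions, so the order of the labels is immaterial. Fix $\gamma>0$, and let $\widehat R_{\mcT,\gamma}(k)$ be the fraction of examples whose true score fails to exceed all others by at least $\gamma$. The transferred head $k^*$ minimizes this risk over linear heads.

A \emph{table} is a nonnegative $m_S\times m_T$ matrix $P$, with column sums $P(t)$. The empirical table $\hat P$ records the frequencies of the pairs $(s_i,t_i)$. It will be convenient to allow tables of any total mass.

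\begin{definition}
A softmax (or one-vs-rest) \emph{realization} of $P$ is a finitely supported measure on triples $(z,s,t)$, in any dimension $r$, whose label marginal is $P$ and on whose support some source head of that type is always correct. The \emph{accuracy} of a target head is the mass that it predicts correctly. The guarantees $\Vs(P)$ and $\Vo(P)$ are the infima, over realizations of the respective type, of the best accuracy of a linear head.
\end{definition}

If $P$ is a rational probability table, the weights can be approximated by rationals without changing $P$. The infima may then be taken over ordinary datasets with $\widehat R_{\mcS}=0$. Thus $\Vs$ and $\Vo$ are the largest label-based lower bounds that hold for every perfectly trained source model. Clearly $\Vs\le\Vo$.

\section{Label Matching Accuracy}

The \emph{value} of a map $f:[m_S]\to[m_T]$ is $\sum_sP(s,f(s))$. The majority predictor $f_{\mathrm{mp}}$ picks a largest entry in each row, and its value is $\MPA(P)$. A \emph{matching} is a set of cells with no two in the same row or column. Let
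\[
B(P)=\max_tP(t),\qquad H(P)=\max_{M}\sum_{(s,t)\in M}P(s,t),
\]
where $M$ ranges over matchings. The quantity $H$ is familiar as clustering accuracy.

\begin{definition}
The \emph{label matching accuracy} is
\[
\LMA(P)=\max\{B(P),H(P)\}.
\]
The \emph{default matching accuracy} $\DMA_\ell(P)$ is the largest value of a map under which every target label, except one default label, has at most $\ell$ preimages. We write $\DMA=\DMA_1$.
\end{definition}

Every matching extends to such a map by sending the unmatched rows to one label. Conversely, for $\ell=1$ such a map uses part of one column together with a matching. Hence
\begin{equation}
\LMA\le\DMA\le\min\{B+H,\ \MPA\}.
\label{eq:chain}
\end{equation}
Computing the LMA takes one run of the Hungarian algorithm~\cite{kuhn}. The DMA takes $m_T$ runs, since it equals
\[
\max_{t_0}\Big[P(t_0)+\max_M\sum_{(s,t)\in M}\big(P(s,t)-P(s,t_0)\big)\Big].
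\]

\section{Guarantees for Shared Training Inputs}

We begin with the easy direction, which replaces Lemma~1 of~\cite{mpa}.

\begin{lemma}
Let $G=\LMA$ for a softmax source and $G=\DMA$ for a one-vs-rest source. Then
\[
\widehat R_{\mcT,\gamma}(k^*)\le\widehat R_{\mcS}+1-G(\hat P).
\]
Likewise, $\Vs\ge\LMA$ and $\Vo\ge\DMA$.
\label{lem:lower}
\end{lemma}

\begin{proof}
A constant head attains $B$. Given a matching $M$, set $k_t=g_s$ for $(s,t)\in M$. Give each unmatched label a constant score below all source scores on the data. This head is strictly correct whenever $(s_i,t_i)\in M$ and the source head is correct.

For a one-vs-rest source, let $f$ attain the DMA with default $t_0$, and set $k_{t_0}=0$. For $t\ne t_0$, set $k_t=g_s$ if $f(s)=t$, and $k_t=-1$ if there is no such $s$. This head is strictly correct whenever $t_i=f(s_i)$ and the source head is correct. In all cases, scaling the head makes the finitely many positive gaps exceed $\gamma$.
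\end{proof}

Theorems~1 and~2 of~\cite{mpa} use their Assumption~1 only through their Lemma~1. For linear heads, with biases carried by a constant feature, they therefore hold without that assumption once the MPA is replaced by $G$.

For the converse bounds, we use features whose coordinates have very different sizes. The next lemma is a weighted form of the classical fact that a very heavy-tailed sum is dominated by its largest term~\cite{darling}. Given $u\in(0,\infty)^d$ and an affine function $\phi(z)=\alpha_0+\sum_{j=1}^d\alpha_jz_j$, put $u_0=z_0=1$. Call $i\in\{0,\dots,d\}$ \emph{dominant} if $|\alpha_i|u_i>\sum_{j\ne i}|\alpha_j|u_j$. In that case,
\begin{equation}
\sign\phi(z)=\sign(\alpha_iz_i)\ne0
\label{eq:dom}
\end{equation}
whenever $|z_i|=u_i$ and $|z_j|\le u_j$ for all $j$.

\begin{lemma}
Let $\delta\in(0,1)$ and $R=2(4d/\delta)^{2+8/\delta}$. There is a finitely supported random vector $u\in[1,R]^d$ such that each nonzero affine function has a dominant index with probability at least $1-\delta$.
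\label{lem:scales}
\end{lemma}

\begin{proof}
Let $\kappa=1+4/\delta$, and let $E_0,\dots,E_d$ be independent standard exponential variables. For the indices with $\alpha_i\ne0$, put $X_i=|\alpha_i|E_i^{-\kappa}$. The variables $\tau_i=X_i^{-1/\kappa}$ are exponential with rates $\lambda_i=|\alpha_i|^{1/\kappa}$. Their minimum $\tau=\tau_I$ has mean $1/\sum_i\lambda_i$. Given $(I,\tau)$, each $\tau_j-\tau$ with $j\ne I$ is exponential with rate $\lambda_j$, so
\[
\mathbb E\Big[\frac{X_j}{X_I}\,\Big|\,I,\tau\Big]
\le\lambda_j\int_0^\infty\Big(\frac{\tau}{\tau+x}\Big)^{\kappa}dx
=\frac{\lambda_j\tau}{\kappa-1}.
\]
Hence $\sum_{j\ne I}X_j/X_I$ has mean at most $\delta/4$. By Markov's inequality, it is below $1/2$ with probability at least $1-\delta/2$.

Put $v_i=(E_0/E_i)^\kappa$, so that $v_0=1$ and $|\alpha_i|v_i$ is proportional to $X_i$. Let $K=4d/\delta$. Since $\mathbb P(E_0/E_i>K)=1/(1+K)$ for $i\ge1$, all $v_i$ lie in $[K^{-\kappa},K^\kappa]$ with probability at least $1-\delta/2$. Clip each $v_i$ to this interval and round it up to a power of two. On both good events, every term grows by a factor in $[1,2)$, so $I$ is dominant. Finally, multiply coordinates $1,\dots,d$ by $K^\kappa$. This preserves the conclusion because $\alpha$ was arbitrary.
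\end{proof}

\subsection{Exact Guarantees for Softmax Sources}

We will build hard realizations by adding simple ones.

\begin{lemma}
$\Vs$ is positively homogeneous and subadditive. It does not decrease when entries are increased or rows are appended.
\label{lem:sub}
\end{lemma}

\begin{proof}
Homogeneity is clear. Replacing $z$ by its score vector $g(z)$ cannot improve the best linear head, and it makes the source head the identity on $\RR^{m_S}$. Two realizations of this form can be added, and the accuracy of each head adds. For the last claim, reduce the weights in a realization of the larger table to obtain one of the smaller table.
\end{proof}

\begin{theorem}
If $m_T=2$, then every table satisfies
\[
\Vs(P)=\LMA(P).
\]
\label{thm:binary}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lower}, we only need the upper bound. Write a table as its pair of columns $(p,q)$. Let $e_a$ be a unit vector and $\mathbf 1_J$ the indicator vector of a set $J$.

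\emph{Step 1: basic tables.} Let $a\ne a'$ be source labels. Let $J$ be a set of $j\ge2$ source labels, which may contain $a$ or $a'$. We claim that
\begin{equation}
\Vs(Q_J)\le j,\quad\text{where } Q_J=\big((j-1)e_a+e_{a'},\ \mathbf 1_J\big).
\label{eq:basic}
\end{equation}
List $J$ as $b_1,\dots,b_j$ so that $b_j\ne a$, taking $b_j=a'$ if $a'\in J$. The groups $\{a,b_1,\dots,b_{j-1}\}$ and $\{a',b_j\}$ are then disjoint. Consider the following $2j$ labeled sign vectors $\sigma\in\{\pm1\}^{j+1}$.
\begin{center}
\begin{tabular}{ccl}
target & source & negative coordinates\\\hline
1 & $a$ & none ($j-2$ copies)\\
1 & $a$ & $j$\\
1 & $a'$ & $1,\dots,j-1$ and $j+1$\\
2 & $b_i$ & $i$ (one vector for each $i<j$)\\
2 & $b_j$ & $j$ and $j+1$
\end{tabular}
\end{center}
Each target label has $j$ vectors, and each coordinate is negative in exactly one vector of each target label. So a prediction that depends on at most one coordinate is correct on exactly $j$ vectors.

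Give each vector unit mass, distributed as the coordinatewise product $z=\sigma\odot u$, with $u$ from Lemma~\ref{lem:scales}. Fix $K>R$ and define
\begin{align*}
g_a&=Kz_{j+1}, & g_{b_i}&=g_a-z_i\quad(i<j,\ b_i\ne a),\\
g_{a'}&=-Kz_{j+1}, & g_{b_j}&=g_{a'}-z_j\quad(b_j\ne a').
\end{align*}
All other scores are zero. Scores in the first group have the sign of $z_{j+1}$, and those in the second have the opposite sign. If $z_{j+1}>0$, then at most one of $z_1,\dots,z_{j-1}$ is negative. The unique winner is $b_i$ if $z_i$ is that coordinate, and $a$ if there is none. If $z_{j+1}<0$, the unique winner is $b_j$ when $z_j<0$ and $a'$ otherwise. So this is a softmax realization of $Q_J$.

Now fix a linear head. If $k_1-k_2$ is identically zero, the prediction is constant. Otherwise, by~\eqref{eq:dom}, with probability at least $1-\delta$ over $u$ the prediction depends on at most one coordinate of $\sigma$. The accuracy is therefore at most $j+j\delta$. Letting $\delta\to0$ proves~\eqref{eq:basic}.

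\emph{Step 2: decomposition.} We claim that $\Vs(p,q)\le1$ whenever both column sums are at most $1$ and $\max p+\max q\le1$.

Exchanging the columns if necessary, assume $\beta=\max q\le1/2$. The case $\beta=0$ is trivial. Otherwise let $j=\lfloor1/\beta\rfloor\ge2$. By Lemma~\ref{lem:sub}, we may append rows so that there are more than $j$ rows and both columns sum to $1$, while keeping $p\le1-\beta$ and $q\le\beta$ entrywise.

A vertex of the polytope $\{x:0\le x\le\theta,\ \sum_sx_s=1\}$ has at most one coordinate strictly between $0$ and $\theta$. Hence $(p,q)$ is a convex combination of tables
\begin{equation}
\big((1-\beta)e_a+\beta e_{a'},\ \ \beta\mathbf 1_J+(1-j\beta)e_b\big)
\label{eq:vertex}
\end{equation}
with $a\ne a'$, $|J|=j$, and $b\notin J$. Choose $\lambda\in[0,1]$ with $\beta=\lambda/j+(1-\lambda)/(j+1)$. Then $1-j\beta=(1-\lambda)/(j+1)$, and the table~\eqref{eq:vertex} equals
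\[
\frac{\lambda}{j}\,Q_J+\frac{1-\lambda}{j+1}\,Q_{J\cup\{b\}}.
\]
The claim follows from~\eqref{eq:basic} and Lemma~\ref{lem:sub}.

\emph{Step 3: general tables.} Normalize so that $\LMA(p,q)=1$. Both column sums are at most $1$, and $p_x+q_y\le1$ for $x\ne y$. If Step~2 does not apply, then $p_a+q_a=1+\eta$ for some row $a$ and some $\eta>0$. Since $p_a,q_a\le1$, we have $\eta\le\min\{p_a,q_a\}$.

Subtract $\eta$ from both entries of row $a$ to obtain $(p',q')$. Its column sums are at most $1-\eta$. Moreover, $p'_x+q'_y\le1-\eta$ for all $x,y$. This is immediate if $x=a$ or $y=a$, and otherwise
\[
p_x+q_y\le(1-p_a)+(1-q_a)=1-\eta.
\]
Step~2 and homogeneity give $\Vs(p',q')\le1-\eta$. Placing all mass at one point shows that $\Vs(\eta e_a,\eta e_a)\le\eta$. Subadditivity completes the proof.
\end{proof}

A different construction applies to any number of target labels.

\begin{theorem}
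Let $W_t=\max\{\max_sP(s,t),\,P(t)/2\}$. Then
\[
\Vs(P)\le\max\Big\{B(P),\ \sum_tW_t\Big\}.
\]
In particular, $\Vs(P)=\LMA(P)$ if there are distinct source labels $a_1,\dots,a_{m_T}$ with $P(a_t,t)\ge P(t)/2$ for all $t$.
\label{thm:multi}
\end{theorem}

\begin{proof}
Assume that $P$ has mass one. Column $t$ is a nonnegative combination, with total weight $W_t$, of \emph{pairs} $e_s+e_{s'}$ with $s\ne s'$ and \emph{singles} $e_s$. Indeed, if one entry holds at least half of the column, pair it with the others and leave its excess single. Otherwise, lay the entries as arcs on a circle of length $P(t)$ and pair opposite points.

For each $s\ne s'$, choose a list of $N\ge m_S$ vectors in the unit ball of $\RR^{m_S}$ with unique largest coordinate $s$ and unique smallest coordinate $s'$. Choose them so that any $m_S$ vectors of a list are linearly independent. By compactness, there is $\eta\in(0,1)$ such that, for every $\alpha\ne0$, all but fewer than $m_S$ vectors $v$ of each list satisfy
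\begin{equation}
|\langle\alpha,v\rangle|>\eta\|\alpha\|.
\label{eq:generic}
\end{equation}
Let $\rho$ be uniform on $\{\eta^{-2},\eta^{-4},\dots,\eta^{-2N}\}$. Realize a pair in column $t$ by the two examples $(\rho v,s,t)$ and $(-\rho v,s',t)$, with $v$ independent of $\rho$ and uniform on its list. Realize a single by $(\rho e_s,s,t)$. The identity source head is always correct.

Fix a linear head, and let $t_0$ be its prediction at the origin. Write $k_{t_0}(z)-k_t(z)=c_t+\langle\alpha_t,z\rangle$, where $c_t\ge0$. If all $\alpha_t$ vanish, the prediction is constant. Otherwise let $\rho_0$ be the minimum of $c_t/\|\alpha_t\|$ over $\alpha_t\ne0$, attained at $t_1$. We condition on $\rho$.

If $\rho<\rho_0$, the head predicts $t_0$ on all examples, so its accuracy is at most $B$. If $\rho\ge\rho_0/\eta$ and $v$ satisfies~\eqref{eq:generic} for $\alpha_{t_1}$, then $t_1$ beats $t_0$ at one of $\pm\rho v$. By convexity, no label other than $t_0$ is predicted at both points either. So at most one example of such a pair is correct, and the accuracy is at most $\sum_tW_t+m_S/N$. At most one of the $N$ values of $\rho$ falls in neither case. Letting $N\to\infty$ proves the bound.

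Under the stated condition, $\sum_tW_t=\sum_tP(a_t,t)\le H(P)$, and Lemma~\ref{lem:lower} gives equality.
\end{proof}

\subsection{Exact Guarantee for One-vs-Rest Sources}

Here one choice of features is nearly worst for all target tasks at once. The result extends to \emph{$\ell$-piece heads}, in which each score is a maximum of $\ell$ affine functions.

\begin{theorem}
Fix $m_S,m_T,\ell$ and $\varepsilon\in(0,1)$. There are finitely supported distributions $\mu_1,\dots,\mu_{m_S}$ on $\RR^{m_S}$ with the following property. For every table $P$ of mass one, drawing $(s,t)\sim P$ and then $z\sim\mu_s$ gives a one-vs-rest realization on which every $\ell$-piece head has accuracy at most $\DMA_\ell(P)+\varepsilon$.

Conversely, every one-vs-rest realization admits an $\ell$-piece head with accuracy at least $\DMA_\ell(P)$. In particular,
\[
\Vo(P)=\DMA(P).
\]
\label{thm:ovr}
\end{theorem}

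\begin{proof}
For the converse, use the head of Lemma~\ref{lem:lower}, with $k_t=\max_{s\in f^{-1}(t)}g_s$ for each non-default label that has a preimage.

For the upper bound, take $u$ from Lemma~\ref{lem:scales} with $d=m_S$ and $\delta=\varepsilon/(\ell m_T)^2$. Let $u^{(s)}$ be $u$ with coordinate $s$ set to zero, and let $\mu_s$ be its law. The scores $g_s(z)=1/2-z_s$ form a correct one-vs-rest head.

Fix a target head and list its $\ell m_T$ affine pieces in order of their labels. The prediction is the label of the first maximal piece, which we call the winner. With probability at least $1-\varepsilon$, every nonzero difference of two pieces has a dominant index. Fix such a $u$, and let $\pi_0$ be the winner at the point $u$ itself.

Suppose that another piece $\pi$ wins at $u^{(s)}$. Then $\pi_0-\pi$ is not identically zero, since the later of two identical pieces never wins. This difference is positive at $u$ and nonpositive at $u^{(s)}$. By~\eqref{eq:dom}, its dominant index must be $s$. Thus each piece other than $\pi_0$ wins for at most one $s$.

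Consider the map that sends $s$ to the prediction at $u^{(s)}$. Every label except that of $\pi_0$ has at most $\ell$ preimages, so the value of this map is at most $\DMA_\ell(P)$. Averaging over $u$ finishes the proof.
\end{proof}

For fixed $m_T$, $\ell$, and $\varepsilon$, these features have source margin $1/2$ and norm polynomial in $m_S$. We can now bound $\Vs$ for all tables and identify when the MPA is a valid guarantee.

\begin{corollary}
Every table satisfies
\[
\max\{B,H\}\le\Vs\le\DMA\le B+H.
\]
If each row has a unique largest entry, then $\Vs=\MPA$ if and only if $f_{\mathrm{mp}}$ is constant or injective.
\label{cor:all}
\end{corollary}

\begin{proof}
The inequalities follow from Lemma~\ref{lem:lower}, Theorem~\ref{thm:ovr}, and~\eqref{eq:chain}, which also give $\Vs\le\MPA$. If $f_{\mathrm{mp}}$ is constant or injective, then $\LMA=\MPA$. Otherwise it sends two rows $a,a'$ to some $t$ and a third row $b$ to some $t'\ne t$. Let $P_1$ have a small mass $\eta>0$ in each of these three cells. Theorem~\ref{thm:multi} gives $\Vs(P_1)\le2\eta$, while $\Vs(P-P_1)\le\MPA(P-P_1)=\MPA(P)-3\eta$. By subadditivity, $\Vs(P)<\MPA(P)$.
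\end{proof}

\subsection{Guarantees for Heads with Hidden Layers}

A wide enough hidden layer can memorize a given dataset. The next theorem shows that, for a softmax source, no fixed width satisfies Assumption~1 of~\cite{mpa} on all datasets, even approximately.

\begin{theorem}
Let $P$ split $m_S=2^d$ equally likely source classes into two equal groups, so that $\MPA(P)=1$. For every $N$, there is a softmax realization of $P$ on which every head with one hidden layer of $N$ ReLU units has accuracy at most
\[
\frac12+\frac{C\log m_S}{\sqrt{m_S}},
\]
where $C$ is an absolute constant. In contrast, two hidden layers of widths $m_S^2$ and $m_S$ attain the MPA on every softmax realization of every table.
\label{thm:hidden}
\end{theorem}

\begin{proof}
We use the following case of~\cite[Lemma~3.8]{daniely}. For a binary hypothesis class of VC dimension at most $D\ge1$ on an even number $m$ of equally likely points, there is a balanced labeling on which every hypothesis has accuracy at most $1/2+C_0\sqrt{D/m}$, with $C_0$ absolute. Apply this to threshold functions of polynomials of degree at most two on $\{\pm1\}^d$, with $D=(d+1)^2$. Call the resulting labeling $y$.

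Take $\sigma$ uniform on $\{\pm1\}^d$ and, independently, $u$ from Lemma~\ref{lem:scales} with $\delta=1/(N\sqrt{m_S})$. Set $z=\sigma\odot u$, with source label $\sigma$ and target label $y(\sigma)$. The scores $g_{\sigma'}(z)=\langle\sigma',z\rangle$ have the unique maximizer $\sigma'=\sigma$. After renaming the source labels, this realizes $P$.

Fix a head. With probability at least $1-1/\sqrt{m_S}$, every nonzero pre-activation $\phi$ has a dominant index. Fix such a $u$. By~\eqref{eq:dom}, $\sign\phi(\sigma\odot u)$ is a constant or $\pm\sigma_i$. Hence $\relu(\phi)=\phi\cdot(1+\sign\phi)/2$ is a polynomial of degree at most two in $\sigma$, and so is $k_1-k_2$. The accuracy given $u$ is at most $1/2+C_0(d+1)/\sqrt{m_S}$. Averaging over $u$ gives the first claim.

The second claim is a standard construction (compare~\cite{liu}). For $K$ large enough, the unit
\[
\relu\Big(1-K\sum_{s'}\relu(g_{s'}-g_s)\Big)
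\]
equals the indicator of source class $s$ on the finite support. Let $k_t$ be the sum of these units over $s\in f_{\mathrm{mp}}^{-1}(t)$.
\end{proof}

\section{Guarantees for Different Training Inputs}
\label{sec:diff}

Now let $\mcT$ consist of $n$ iid examples drawn independently of the source model. Following~\cite{leep,mpa}, give each target input the dummy source label with the highest source score, and let $\tilde P$ be the resulting empirical table. Let $\zeta$ be the fraction of examples on which the source head is not correct for its own dummy label. For a softmax source, $\zeta$ only counts ties. Write $R_T(k)$ for the true target risk.

\begin{theorem}
Let $G$ be as in Lemma~\ref{lem:lower}. With probability at least $1-\delta$,
\begin{align*}
R_T(k^*)\le{}&1-G(\tilde P)+\zeta\\
&+\sqrt{\frac{2m_T(r+1)\log(nm_T^2)}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{align*}
\label{thm:gen}
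\end{theorem}

\begin{proof}
Condition on the source model. By Lemma~\ref{lem:lower}, the empirical error of $k^*$ is at most $1-G(\tilde P)+\zeta$. The predictions of a linear head on $n$ points are determined by the $n\binom{m_T}{2}$ tests $k_t(z_i)\ge k_{t'}(z_i)$ with $t<t'$. Each is a homogeneous linear inequality in $m_T(r+1)$ parameters. By Sauer's lemma, the loss class has growth function $\Pi(n)\le(nm_T^2)^{m_T(r+1)}$. By~\cite[Corollary~3.9]{mohri}, with probability at least $1-\delta$, every true error exceeds the corresponding empirical error by at most $\sqrt{2\log\Pi(n)/n}+\sqrt{\log(1/\delta)/(2n)}$.
\end{proof}

The leading term is optimal whenever $G$ is the exact guarantee. Indeed, take as target distribution a realization of $P$ within $\varepsilon$ of the infimum. Then $\zeta=0$ and $G(\tilde P)\to G(P)$ almost surely, while every linear head has true risk at least $1-G(P)-\varepsilon$.

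\section{Discussions}

With a binary source, every label map is constant or injective, so $\LMA=\MPA$. The experiments in~\cite{mpa} use binary source attributes and therefore lie in a regime where the MPA is a valid guarantee for linear heads. By Corollary~\ref{cor:all}, this can already fail with three source classes.

We do not determine $\Vs$ exactly for every multiclass table, and Theorem~\ref{thm:binary} does not extend unchanged. Consider
\[
P=\frac1{12}\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\\1&0&0\end{pmatrix},\qquad \LMA(P)=\frac5{12}.
\]
Each of the heads $(g_1,g_2,g_3)$, $(g_2,g_1,g_3)$, and $(g_3,g_1,g_2)$ collects $5/12$ from the first three rows. Every example in the last row is predicted correctly by at least one of them. Hence $\Vs(P)\ge5/12+1/36$. Corollary~\ref{cor:all} limits any such excess to $B$, which is $1/m_T$ for a balanced target.

Our guarantees concern the worst features consistent with the labels, and trained features may do much better. For example, if the classes collapse to affinely independent points~\cite{papyan}, a linear head can implement every label map. Our results show that certifying such an improvement requires information beyond the table and the source risk. We leave open the exact guarantee at a prescribed normalized margin, as well as the best rate in Theorem~\ref{thm:hidden}.

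\section{Examples}

Table~\ref{tab:ex} evaluates our formulas on tasks that merge equally frequent source classes, including the CIFAR label sets~\cite{cifar}. The entries are computed from the theorems and are not experimental measurements. The MPA is $100\%$ in every row. In the first three rows, a perfect softmax source guarantees no improvement over a constant prediction.

\begin{table}[ht]
\caption{Accuracy (\%) guaranteed to a linear head}
\label{tab:ex}
\centering
\begin{tabular}{lcccc}
\hline
Source $\to$ target & $B$ & $H$ & $\Vs$ & $\Vo$\\\hline
4 classes $\to$ 2 pairs & 50 & 50 & 50 & 75\\
10 digits $\to$ even/odd & 50 & 20 & 50 & 60\\
CIFAR-10 $\to$ animal/vehicle & 60 & 20 & 60 & 70\\
100 classes $\to$ 50 pairs & 2 & 50 & 50 & 51\\
CIFAR-100 $\to$ 20 superclasses & 5 & 20 & 20--24 & 24\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

For a linear head, the accuracy certified by the label table is governed by matchings. We determined it exactly for softmax sources with binary targets, for a broad family of multiclass targets, and for one-vs-rest sources with arbitrary targets. The resulting scores are efficiently computable and give generalization bounds without an expressiveness assumption. For softmax sources, guaranteeing the full majority predictor accuracy at a fixed width takes two ReLU hidden layers.

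\end{document}
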